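# A short proof of La Torre's second-order conditions for $C^{1,1}$ vector optimization problems

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of La Torre's second-order optimality conditions for finite-dimensional, set-constrained vector problems with $C^{1,1}$ objective, and of their comparison with the conditions based on the Clarke generalized Hessian. The conditions follow from one Lipschitz estimate, and the comparison from two averaging identities.

## 1. $C^{1,1}$ maps and the generalized Hessian

Let $\Omega\subset\mathbb R^m$ be open. A differentiable map $f:\Omega\to\mathbb R^n$ is of class $C^{1,1}$ at $x_0\in\Omega$ if there is a constant $K$ such that

$$\|f'(x)-f'(y)\|\le K\|x-y\| \tag{1.1}$$

for all $x,y$ in some open ball centered at $x_0$. This is our standing assumption. By Rademacher's theorem, $f''$ exists almost everywhere in that ball, and $\|f''\|\le K$ there. The Clarke generalized Hessian, or second-order subdifferential, is the compact convex set

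$$\partial^2 f(x_0)=\operatorname{cl\,conv}\{\lim f''(x_k):\ x_k\to x_0,\ f''(x_k)\text{ exists}\}. \tag{1.2}$$

We write $\partial^2f(x_0)(d,d)=\{H(d,d):H\in\partial^2f(x_0)\}$.

Optimality conditions involving (1.2) were obtained by Hiriart-Urruty, Strodiot and Nguyen [6] for scalar problems, and by Guerraggio and Luc [5] for vector problems. Directional derivatives of Peano or Riemann type are used instead in [2, 3, 4, 8, 10]. The main result of La Torre [8] has two parts:

(i) a necessary and a sufficient condition for set-constrained problems, in terms of the Peano derivative [8, Theorems 4.5 and 4.8];

(ii) the inclusions between the Peano, Riemann and Clarke derivatives that make these conditions stronger than their Clarke counterparts [8, Theorems 3.3 and 3.4].

We prove both parts under the original hypotheses, without using any result from the papers above.

The larger simplification is in (ii). The proof in [8] imports a scalar inequality from [7] (see also [9]), applies it to every linear functional of $f$, and separates convex sets. It then invokes a Taylor formula for $\partial^2f$ and the upper semicontinuity of $\partial^2f$. Here the first inclusion comes from an inequality $\delta\le\delta/2$, and the second from writing a second difference as an average of Hessians.

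In (i) the gain is more modest. The closing step, an addition of cones, is La Torre's, and we keep it. One estimate replaces the componentwise computation of [8, Theorem 3.7] and also supplies the compactness left unproved there. Both conditions then follow from the same lemma.

## 2. Peano and Riemann quotients for $C^{1,1}$ maps

Put $A=f'(x_0)$, and let

$$r(h)=f(x_0+h)-f(x_0)-Ah \tag{2.1}$$

be the first-order remainder. For $d\in\mathbb R^m$ and small $t>0$, set

$$R_t(d)=\frac{f(x_0+2td)-2f(x_0+td)+f(x_0)}{t^2},\qquad P_t(d)=\frac{2\,r(td)}{t^2}. \tag{2.2}$$

*Definition 2.1* [8]. The second Riemann derivative $f''_R(x_0;d)$ is the set of cluster points of $R_t(d)$ as $t\downarrow0$. The second Peano derivative $f''_P(x_0;d)$ is the set of cluster points of $P_t(d)$ as $t\downarrow0$.

Second differences annihilate affine maps, so $t^2R_t(d)=r(2td)-2r(td)$. Equivalently,

$$P_{2t}(d)=\tfrac12P_t(d)+\tfrac12R_t(d). \tag{2.3}$$

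Doubling identities of this kind are classical. Marcinkiewicz and Zygmund [11] used them to pass from Riemann-type differences to Peano derivatives. We apply (2.3) once, directly to vectors, and do not need to iterate it.

We will use the following form of the Bolzano–Weierstrass theorem: a bounded sequence in a finite-dimensional space eventually lies in every open set that contains all its cluster points. The same holds for a bounded family indexed by $t\downarrow0$ or by $x\to x_0$.

## 3. Basic estimates and inclusions

**LEMMA 3.1.** *Let $L>0$. For all sufficiently small $t>0$,*

$$\|P_t(v)-P_t(w)\|\le 2KL\|v-w\|\qquad\text{whenever }\|v\|,\|w\|\le L. \tag{3.1}$$

*Proof.* The derivative of $v\mapsto P_t(v)$ is $2\big(f'(x_0+tv)-f'(x_0)\big)/t$. By (1.1), its norm is at most $2KL$ on the ball $\|v\|\le L$. Apply the mean value inequality. $\square$

Estimates of this type are known. They explain why, for $C^{1,1}$ data, the direction need not be varied in the definition of the Peano derivative; see [4], and the result of Jiménez and Novo recalled in [12, Remark 2.1].

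Since $P_t(0)=0$, the lemma shows that $P_t(d)$ is bounded as $t\downarrow0$. By (2.3), so is $R_t(d)$. Both sets in Definition 2.1 are therefore nonempty and compact.

**THEOREM 3.2.** *If $f$ is $C^{1,1}$ at $x_0$, then $f''_P(x_0;d)\subset\operatorname{conv}f''_R(x_0;d)$ for every $d\in\mathbb R^m$.*

*Proof.* Let $\varphi$ be the distance function to the compact convex set $\operatorname{conv}f''_R(x_0;d)$. Then $\varphi$ is convex and continuous, $\varphi(R_t(d))\to0$, and $\delta=\limsup_{t\downarrow0}\varphi(P_t(d))$ is finite. By (2.3),

$$\delta=\limsup_{t\downarrow0}\varphi(P_{2t}(d))\le\limsup_{t\downarrow0}\Big[\tfrac12\varphi(P_t(d))+\tfrac12\varphi(R_t(d))\Big]=\frac\delta2. \tag{3.2}$$

Hence $\delta=0$, so $\varphi$ vanishes on $f''_P(x_0;d)$. $\square$

The next proof borrows the device of moving a segment to a nearby generic position, which is familiar from Clarke's mean value theorem for generalized Jacobians [1, Section 2.6].

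**THEOREM 3.3.** *If $f$ is $C^{1,1}$ at $x_0$, then $f''_R(x_0;d)\subset\partial^2f(x_0)(d,d)$ for every $d\in\mathbb R^m$.*

*Proof.* Fix $\varepsilon>0$, and let $D_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\partial^2f(x_0)(d,d)$, a convex set. Since $f''$ is bounded, (1.2) gives an open ball $B$ centered at $x_0$, on which (1.1) holds, such that $f''(x)(d,d)\in D_\varepsilon$ for almost every $x\in B$.

Take any $t>0$ with $x_0+2td\in B$. By Fubini's theorem, for almost every $x$ near $x_0$ we have $f''(x+sd)(d,d)\in D_\varepsilon$ for almost every $s\in[0,2t]$. For such $x$, the function $s\mapsto f(x+sd)$ has a Lipschitz derivative, and two integrations give

$$\frac{f(x+2td)-2f(x+td)+f(x)}{t^2}=\frac1{t^2}\int_0^t\!\!\int_0^t f''\big(x+(a+b)d\big)(d,d)\,da\,db\in D_\varepsilon. \tag{3.3}$$

The left side is continuous in $x$, so $R_t(d)\in D_\varepsilon$. Let $t\downarrow0$ and then $\varepsilon\downarrow0$. $\square$

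Since $\partial^2f(x_0)(d,d)$ is convex, the two theorems combine as follows.

**COROLLARY 3.4.** *If $f$ is $C^{1,1}$ at $x_0$, then, for every $d\in\mathbb R^m$,*

$$f''_P(x_0;d)\subset\operatorname{conv}f''_R(x_0;d)\subset\partial^2f(x_0)(d,d). \tag{3.4}$$

*Example 3.5.* The second inclusion can be strict. For $f(x)=x|x|$ on $\mathbb R$ and $d>0$, we have $f''_P(0;d)=f''_R(0;d)=\{2d^2\}$, whereas $\partial^2f(0)(d,d)=[-2d^2,2d^2]$.

The Peano optimality conditions need only the following consequence of Lemma 3.1.

**LEMMA 3.6.** *Let $G\subset\mathbb R^n$ be open and invariant under multiplication by positive numbers, and suppose that $f''_P(x_0;d)\subset G$. If $t_k\downarrow0$ and $d_k\to d$, then $r(t_kd_k)\in G$ for all large $k$.*

*Proof.* By (3.1), $P_{t_k}(d_k)-P_{t_k}(d)\to0$. Thus $P_{t_k}(d_k)$ is bounded and its cluster points lie in $f''_P(x_0;d)\subset G$. So it eventually lies in $G$, and so does its positive multiple $r(t_kd_k)$. $\square$

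## 4. Optimality under a set constraint

Let $X\subset\Omega$ be an arbitrary set containing $x_0$. Order $\mathbb R^n$ by a pointed closed convex cone $C$, and consider the problem

$$\min_{x\in X}f(x). \tag{4.1}$$

Recall that $\operatorname{int}C$ is invariant under multiplication by positive numbers, and that $C+\operatorname{int}C\subset\operatorname{int}C$.

*Definition 4.1.* The point $x_0$ is a local minimum point of (4.1) if $f(x)-f(x_0)\notin-C\setminus\{0\}$ for all $x\in X$ near $x_0$. It is a local weak minimum point if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all such $x$.

*Definition 4.2.* The tangent cone $T(X,x_0)$ consists of the vectors $d$ for which $x_0+t_kd_k\in X$ for some sequences $t_k\downarrow0$ and $d_k\to d$. The cone $WF(X,x_0)$ of weak feasible directions consists of those $d$ for which one can take $d_k=d$.

Both proofs below read the identity (2.1), solved for a different term in each case.

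**THEOREM 4.3** (necessary condition). *Let $f$ be $C^{1,1}$ at a local weak minimum point $x_0$ of (4.1). If $d\in WF(X,x_0)$ and $Ad\in-C$, then*

$$f''_P(x_0;d)\not\subset-\operatorname{int}C. \tag{4.2}$$

*Proof.* Choose $t_k\downarrow0$ with $x_0+t_kd\in X$. If (4.2) fails, Lemma 3.6 with $G=-\operatorname{int}C$ gives, for large $k$,

$$f(x_0+t_kd)-f(x_0)=t_kAd+r(t_kd)\in-C-\operatorname{int}C\subset-\operatorname{int}C. \tag{4.3}$$

This contradicts weak minimality. $\square$

**THEOREM 4.4** (sufficient condition). *Let $f$ be $C^{1,1}$ at $x_0\in X$, and let $Ad\notin-\operatorname{int}C$ for all $d\in T(X,x_0)$. Suppose that every nonzero $d\in T(X,x_0)$ with $Ad\in-(C\setminus\operatorname{int}C)$ satisfies*

(a) *$Av\notin-\operatorname{int}C$ for all $v$ in a neighborhood of $d$;*

(b) *$f''_P(x_0;d)\subset\operatorname{int}C$.*

*Then $f(x)-f(x_0)\notin-C$ for all $x\in X\setminus\{x_0\}$ near $x_0$. In particular, $x_0$ is a local minimum point of (4.1).*

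*Proof.* Otherwise there are points $x_k=x_0+t_kd_k\in X$ with $t_k\downarrow0$, $\|d_k\|=1$ and $f(x_k)-f(x_0)\in-C$. Passing to a subsequence, let $d_k\to d$. Then $d$ is a nonzero tangent vector and

$$Ad=\lim_{k\to\infty}\frac{f(x_k)-f(x_0)}{t_k}\in-C.$$

Since $Ad\notin-\operatorname{int}C$, conditions (a) and (b) apply to $d$. By (b) and Lemma 3.6 with $G=\operatorname{int}C$, for large $k$,

$$t_kAd_k=\big(f(x_k)-f(x_0)\big)-r(t_kd_k)\in-C-\operatorname{int}C\subset-\operatorname{int}C. \tag{4.4}$$

This contradicts (a). $\square$

**COROLLARY 4.5.** *Theorems 4.3 and 4.4 remain true when $f''_P(x_0;d)$ is replaced by $f''_R(x_0;d)$ or by $\partial^2f(x_0)(d,d)$.*

*Proof.* The sets $\pm\operatorname{int}C$ are convex. By (3.4), if one of them contains $f''_R(x_0;d)$ or $\partial^2f(x_0)(d,d)$, then it contains $f''_P(x_0;d)$. $\square$

The Clarke versions are [8, Corollaries 4.6 and 4.9]. Each is strictly weaker than the corresponding Peano theorem, as the last example shows.

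*Example 4.6.* Let $m=n=1$, $X=C=[0,+\infty)$, $x_0=0$ and $f(x)=x|x|$, so that $A=0$. By Example 3.5, Theorem 4.4 shows that $0$ is a local minimum point of $f$ on $X$, and Theorem 4.3 shows that $0$ is not a local weak minimum point of $-f$ on $X$. For both functions the Clarke set is $[-2d^2,2d^2]$. It contains $0$, so neither Clarke test decides the question.
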